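# Diversity Maximization with Arbitrary Outliers: An Optimal Approximation for Every Coreset Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-Min diversification selects $k$ points of a metric space whose minimum pairwise distance is as large as possible. Existing algorithms for data with $z$ outliers first store a small coreset and then discard the outliers in it. Their guarantees require each outlier to be far from all other points. We remove this requirement. Given a budget $m$, we ask for $m$ points that still contain a diverse $k$-subset, whichever $z$ points turn out to be outliers. We give a deterministic $\frac12$-approximation algorithm for every $k$, $z$, and $m$, relaxing none of the three. This ratio is optimal unless P = NP. The algorithm is polynomial in $m$ and linear in the number of input points, and its online step takes $O(m)$ time. It rests on a min-max inequality of Greene–Kleitman type that holds in every metric space: up to a factor of 2, the best coreset of any size is a disjoint union of well-separated sets.

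## 1 Introduction

A common way to summarize a set $X$ of $n$ points is to choose $k$ of them that are mutually far apart. The standard algorithm, GMM, repeatedly takes the point furthest from those already chosen. It is a $\frac12$-approximation, but on noisy data it mostly chooses noise.

Amagata (2023) therefore introduced Max-Min diversification with $z$ outliers, together with a two-stage approach. An offline stage stores a coreset. An online stage, whose cost does not depend on $n$, extracts $k$ inliers from it. That work and its successor (Pietracaprina, Pucci, and Zanon 2026) assume that the distance from an outlier to any other point exceeds the optimal diversity. Under this assumption, $k+z$ steps of GMM give a good coreset. Amagata left other outlier models as future work.

The assumption fails as soon as two outliers are near-duplicates. It also fails when a point is rejected for a reason that the metric does not show, such as a wrong label. The offline stage then cannot know which points will be lost, so it has to store substitutes. Depending on the data, anywhere between $k+z$ and $k(z+1)$ points are needed. This leads to the basic question of the two-stage approach: *if we can afford to store and inspect $m$ points, which ones should they be?*

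The question has three levels of optimization. We choose a coreset, an adversary deletes $z$ points, and we choose $k$ of the survivors. Even evaluating a given coreset is NP-hard. We show that the whole problem nevertheless has the same approximation threshold as diversification on clean data.

**Our Contributions.**

- We prove a min-max inequality between disjoint separated sets and partial covers by balls (cf. Theorem 1). At each distance scale, it gives one ordering of $X$ whose prefixes compete with the best coresets for all $k$, $z$, and $m$ at once.
- We propose LAYERS (cf. Theorem 2), a deterministic $\frac12$-approximation algorithm that runs in $O((z+1)^5m^3n)$ time. It stores at most $m$ points, tolerates any $z$ outliers, and always yields $k$ inliers. The ratio is optimal unless P = NP. To our knowledge, no constant ratio was known for general $m$.

## 2 Preliminary

### 2.1 Problem Definition

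Let $X$ be a set of $n$ points with a metric $dist$ that can be evaluated in $O(1)$ time. We write $dist(x,A)=\min_{a\in A}dist(x,a)$, with $dist(x,\varnothing)=\infty$. Let $div(S)$ be the smallest distance between two distinct points of $S$. Let $div_k(Y)$ be the largest $div(S)$ over $k$-subsets $S\subseteq Y$, or $0$ if $|Y|<k$.

DEFINITION 1 (MAX-MIN DIVERSIFICATION WITH ARBITRARY OUTLIERS). *The input is $X$ and integers $k\ge2$, $z\ge0$, and $m$ with $k+z\le m\le n$. The task is to find a coreset $C\subseteq X$ with $|C|\le m$ that maximizes*

$$rob(C)=\min_{Z\subseteq X,\ |Z|\le z} div_k(C\setminus Z).$$

We denote the maximum by $OPT$. It is positive. Because $rob$ is monotone, it is attained by a set of exactly $m$ points.

REMARK 1. *Definition 1 covers every outlier model that is given by a score. Suppose that the outliers are the $z$ points of highest score, with ties broken in a fixed order. We evaluate the score only on $C$, and let $Z$ be the $z$ highest-scoring points of $C$. Then $C\setminus Z$ contains no outliers.*

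REMARK 2. *The benchmark $OPT$ is a worst case over $Z$. In the setting of Amagata (2023), it equals the benchmark used there, namely $l^*=div_k(X\setminus X_{out})$, where $X_{out}$ is the set of $z$ outliers. In that setting each outlier is at distance at least $l^*$ from all other points. Hence $X_{out}$ and an optimal set of $k$ inliers form a coreset with $rob\ge l^*$. Taking $Z=X_{out}$ shows $OPT\le l^*$.*

Throughout the paper, we set

$$q=k-1,\qquad \lambda=\left\lfloor\frac{m-z-1}{q}\right\rfloor\ge1 .$$

For $r>0$, a set is *$r$-separated* if its pairwise distances are at least $r$. A set $A$ *covers* the points of

$$\Gamma(A)=\{x\in X: dist(x,A)<r\},$$

where $r$ will be clear from the context. Note that $A\subseteq\Gamma(A)$. We repeatedly use a standard exchange: if $A$ and $N$ are $r$-separated, then so is $A\cup(N\setminus\Gamma(A))$, and

$$|A\cup(N\setminus\Gamma(A))|=|N|+|A|-|\Gamma(A)\cap N|. \tag{1}$$

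### 2.2 GMM

GMM$(X,k)$ starts with one point and adds a furthest point until it has $k$ points (Gonzalez 1985).

FACT 1 (Ravi, Rosenkrantz, and Tayi 1994). *GMM$(X,k)$ returns $S$ with $div(S)\ge div_k(X)/2$. Unless P = NP, no polynomial-time algorithm guarantees a constant ratio larger than $\frac12$.*

This lower bound carries over to our problem for every fixed $z$. If $|C|=k+z$, the adversary can keep a closest pair of $C$, so $rob(C)=div(C)$. The case $m=k+z$ is thus ordinary diversification with $k+z$ points.

### 2.3 Baseline Algorithms

The first baseline returns GMM$(X,m)$. Its ratio can be arbitrarily close to $0$. Take $k=2$, $z=1$, $m=4$, and $X=\{0,\epsilon,2\epsilon,1,1+\epsilon^2\}$ on the line, with $\epsilon$ small. GMM stores only one of the last two points, so its coreset has $rob\le2\epsilon$. The set $\{0,\epsilon,1,1+\epsilon^2\}$ has $rob\ge1-\epsilon$.

The second baseline is peeling (Agarwal, Har-Peled, and Yu 2008; Abbar et al. 2013). It runs GMM $z+1$ times, removing the $k$ chosen points after each run, so that some run contains no outliers. This needs $k(z+1)$ points, however favorable the data are. For $k=100$ and $z=200$, it stores 20,100 points. If the data consist of 150 large, tight, well-separated clusters, Lemma 1 below shows that 597 points already preserve $k$ distinct clusters.

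### 2.4 Related Work

**Max-Min Diversification.** Coresets for clean data were developed by Indyk et al. (2014) and Ceccarello et al. (2017). For isolated outliers, Amagata (2023) gave a $\frac12$-approximation in $O((k+z)n)$ time. Pietracaprina, Pucci, and Zanon (2026) simplified that algorithm and gave coreset and streaming algorithms for doubling metrics under a similar assumption.

**Deletion-Robust Summaries.** Summaries that survive deletions or corruptions have been studied for submodular functions (Mirzasoleiman, Karbasi, and Krause 2017; Dütting et al. 2022) and for clustering (Prabhu, Schwiegelshohn, and Shyam 2026). These works, like peeling, bound the size needed on a worst-case input. We instead compete with the best summary of the given size for the given input. Orlin, Schulz, and Udwani (2016) use a benchmark of this kind for submodular functions, without a second selection stage.

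**Clustering with Outliers.** The $k$-center problem with outliers has a greedy 3-approximation (Charikar et al. 2001) and LP-based 2-approximations (Chakrabarty, Goyal, and Krishnaswamy 2016; Chakrabarty, Negahbani, and Sarkar 2022). The latter are the closest predecessors of our min-max inequality. By LP duality, their rounding argument relates partial covers to *fractional* packings of separated sets. A fractional packing may use far more than $m$ distinct points, so our problem needs an integral one. The form of our inequality follows the theorems of Greene and Kleitman (1976) and Greene (1976) on partial orders. Our proofs do not rely on any of these results.

## 3 Layered Coresets

This section gives a lower bound on $rob$ and an upper bound on $OPT$. It then shows that the two always meet within a factor of 2.

### 3.1 Online Algorithm

DEFINITION 2 (LAYERING). *An $r$-layering is a family of pairwise disjoint $r$-separated sets $N_1,\dots,N_f$, called layers, each with more than $q$ points. The surplus of $N_i$ is $e_i=|N_i|-q$, and the total surplus is $E=\sum_i e_i$.*

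A layering has $qf+E$ points. It therefore fits the budget when $f\le\lambda$ and $E\le z+1$.

LEMMA 1. *If an $r$-layering has $E\ge z+1$, then for every $Z$ with $|Z|\le z$, some layer has at least $k$ points outside $Z$. Hence the union $C$ of the layers has $rob(C)\ge r$.*

PROOF. Otherwise $Z$ contains at least $e_i$ points of each $N_i$, so $|Z|\ge E>z$. □

The online algorithm scans the layers and returns $k$ points outside $Z$ from such a layer. It computes no distances.

### 3.2 An Upper Bound on the Optimum

LEMMA 2. *Let $A\subseteq X$ be nonempty, let $\rho\ge0$, and let $R=\{x\in X:dist(x,A)>\rho\}$. If*

$$|R|+\lambda\max\{|A|-q,0\}\le z, \tag{2}$$

*then $OPT\le2\rho$.*

PROOF. Let $C$ be any set of $m$ points. Divide $C\setminus R$ into $|A|$ groups by assigning each point to a nearest point of $A$. Each group has diameter at most $2\rho$. We claim that at most $q$ of the groups together contain at least $m-z$ points.

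This is immediate if $|A|\le q$. Otherwise, write $m-z=q\lambda+p$ with $1\le p\le q$. By (2),

$$|C\setminus R|\ge m-z+(|A|-q)\lambda=|A|\lambda+p .$$

Consider the $q$ largest groups. If each has at least $\lambda+1$ points, they contain at least $q\lambda+q$ points. If not, each of the other $|A|-q$ groups has at most $\lambda$ points, so the $q$ largest contain at least $q\lambda+p$. This proves the claim.

Let $Z$ be the points of $C$ outside these groups. Then $|Z|\le z$, and any $k=q+1$ points of $C\setminus Z$ include two from the same group. Thus $rob(C)\le2\rho$. □

### 3.3 A Min-Max Inequality

THEOREM 1. *For every $r>0$, there is a partition of $X$ into $r$-separated sets $M_1,\dots,M_t$ of non-increasing size, and an $r$-separated sequence $a_1,\dots,a_c$, with the following properties.*

*(i) For all $b\ge1$ and all $j$, the set $A_b=\{a_1,\dots,a_{\min(b,c)}\}$ covers at least $\min\{b,|M_j|\}$ points of $M_j$.*

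*(ii) List $X$ in the order $M_1,M_2,\dots,M_t$, and let $C_m$ be its first $m$ points. For all admissible $k$, $z$, and $m$, if $OPT\ge2r$, then $rob(C_m)\ge r$.*

PROOF. Choose an ordered partition into $r$-separated sets whose size sequence is lexicographically largest. Its sizes are non-increasing. If $A\subseteq M_j\cup\dots\cup M_t$ is $r$-separated, then

$$|\Gamma(A)\cap M_j|\ge|A|. \tag{3}$$

Otherwise, (1) would give a larger choice for $M_j$ that leaves $M_1,\dots,M_{j-1}$ unchanged.

(i) Scan $X$ in the order $M_t,M_{t-1},\dots,M_1$, and keep each point that is not covered by those kept before it. This defines $a_1,\dots,a_c$. If $b\ge c$, then $A_b$ covers $X$. Otherwise, let $a_b\in M_i$. For $j>i$, the set $M_j$ was scanned before $a_b$, so it is fully covered. For $j\le i$, apply (3) to $A_b$.

(ii) Put $n_j=|M_j|$, with $n_j=0$ for $j>t$. First suppose that

$$\sum_{j\le\lambda}\max\{n_j-q,0\}\ge z+1 .$$

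Let $f\le\lambda$ be the first index at which the partial sum reaches $z+1$. The first $qf+z+1\le m$ points of the list form an $r$-layering of total surplus $z+1$. Lemma 1 gives $rob(C_m)\ge r$.

Now suppose that the sum is at most $z$, and let $b=\max\{q,n_{\lambda+1}\}$. By (i), the number of points not covered by $A_b$ is at most

$$\sum_{j\le\lambda}\max\{n_j-b,0\}\le z-\lambda(b-q).$$

For $b>q$, this inequality uses $n_j\ge b$ for all $j\le\lambda$. Apply Lemma 2 to $A_b$, with $\rho<r$ the largest distance from $A_b$ to a covered point. We obtain $OPT<2r$. □

REMARK 3. *Give the edges of a graph length 1 and its non-edges length 2, and take $r=2$. Part (i) then says that every graph has a proper coloring such that, for each $b$, at most $b$ closed neighborhoods cover at least $\sum_j\min\{b,|M_j|\}$ vertices. The case $b=1$ is the bound $\chi\le\Delta+1$. Greene (1976) proved the corresponding min-max equality for chains and partitions into antichains.*

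REMARK 4. *The factor 2 between layerings and $OPT$ cannot be improved. Use the metric of Remark 3 on a 5-cycle, with $k=z=2$ and $m=5$. Any three vertices include a non-adjacent pair, so $OPT=2$. For $r>1$, every $r$-layering has total surplus at most 2.*

## 4 Coreset Construction: Offline Processing

Theorem 1 is not an efficient algorithm, because $M_1$ is a maximum independent set. One could repair violations of (3) as they appear. However, a repair may damage all later sets, and lexicographic progress gives no polynomial bound.

We overcome this in three steps. First, the algorithm borrows points only from the smallest layer. Second, whenever borrowing destroys surplus, the other layers offer a larger total gain (Lemma 4). Third, although only one of these gains can be realized, some choice increases a polynomially bounded potential (Lemma 5).

### 4.1 Algorithm Description

Algorithm 1 maintains a radius $r$, which never increases, and an $r$-layering. The notation $\Gamma$ always refers to the current $r$. Each round grows an $r$-separated set $K$ of unused points until it can improve the layering. The first round is exactly GMM$(X,k)$.

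**Algorithm 1:** LAYERS$(X,k,z,m)$

```
 1  r ← ∞; start with no layers (f = 0, E = 0)
 2  while E ≤ z do                                  /* one round */
 3      sort the layers so that |N_1| ≥ ... ≥ |N_f|
        U ← the points in no layer;  K ← ∅
 4      loop
 5          if |Γ(K) ∩ N_i| < |K| for some i then
 6              N_i ← any |N_i|+1 points of K ∪ (N_i \ Γ(K));  break
 7          if |K| = k and f < λ then
 8              make K a new layer;  break
 9          A ← PROBE(K)
10          if some point of U is not in Γ(A) then
11              add one such point to K
12          else if |X \ Γ(A)| > z then
13              TRANSFER(K);  break
14          else
15              x ← a point of Γ(A) furthest from A;  r ← dist(x, A)
16              if x ∈ U then add x to K
17  return r and the layers
```

When $f\ge1$, the two subroutines use the sets

$$B=N_f\setminus\Gamma(K),\qquad L=K\cup B,\qquad Y=N_1\cup\dots\cup N_{f-1}.$$

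**PROBE.** If $f=0$ or $|K|\ge q$, return $A=K$. Otherwise, assign each point of $(Y\cap\Gamma(B))\setminus\Gamma(K)$ to one point of $B$ that covers it. Let $B'$ be the $q-|K|$ points of $B$ that receive the most points. Return $A=K\cup B'$.

**TRANSFER.** For $i<f$, define the *gain*

$$g_i=|L|-|\Gamma(L)\cap N_i| .$$

If $g_i\ge1$, the *transfer to $i$* is the following operation. Let $g=\min\{g_i,e_f\}$, and choose $P\subseteq N_i\setminus\Gamma(L)$ with $|P|=|N_i|-|L|+g$. Replace the layers $N_i$ and $N_f$ by

$$L\cup P\qquad\text{and}\qquad N_i\setminus P,$$

and discard the second set if it has at most $q$ points. TRANSFER performs the transfer that results in the largest value of the following potential.

**Potential.** Let $D=z+1-E$. Form a list of $z+1$ numbers, consisting of $D$ zeros and, for each layer $N_i$, $e_i$ copies of $e_i$. Sort it as $v_1\le\dots\le v_{z+1}$, and put

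$$\Phi=\sum_{j=1}^{z+1}j^3v_j .$$

This is an integer between $0$ and $(z+1)^5$. By the rearrangement inequality, the same sum taken over any other order of the list is at most $\Phi$.

### 4.2 Analysis of One Round

We call a state *valid* if $OPT\le2r$ and the layers form an $r$-layering with $f\le\lambda$ and $E\le z+1$. The initial state is valid. Lemmas 3–5 concern a round that starts in a valid state. Within the round, $E\le z$, and the layers do not change until the last step.

LEMMA 3. *The inner loop maintains the following invariants.*

*(a) The state is valid.*

*(b) $K\subseteq U$ is $r$-separated.*

*(c) If $f\ge1$, then $|L|\ge q$, so PROBE is well defined.*

*The loop ends after $O(m^2)$ iterations.*

PROOF. The invariants hold when $K=\varnothing$. Since $K$ grows by one point at a time, line 7 ensures that $|K|>q$ is possible at line 9 only if $f=\lambda$.

Consider line 15. Let $R=X\setminus\Gamma(A)$, computed before $r$ changes. We have $|R|\le z<n$, so $A$ is nonempty. If $|A|\le q$, then (2) holds. If $|A|>q$, then $A=K$ and $f=\lambda$. The tests in lines 5 and 10 have failed, so

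$$|R|\le\sum_{i=1}^{\lambda}\bigl(|N_i|-|K|\bigr)=E-\lambda(|A|-q),$$

and (2) holds again. The set $R$ consists exactly of the points further than $dist(x,A)$ from $A$. Lemma 2 thus gives $OPT\le2r$ for the new $r$. In particular, the new $r$ is positive, and it is strictly smaller than the old one. Decreasing $r$ preserves separation and can only enlarge $B$.

A point $u$ added to $K$ in line 11 or 16 satisfies $u\in U$ and $dist(u,A)\ge r$. Since $K\subseteq A$, invariant (b) is preserved. If $|K|\ge q$, invariant (c) is trivial. Otherwise, $u$ covers no point of $B'$, so the new $L$ contains the $q$ points of $A$.

For the number of iterations, consider a moment at which a point is about to be added to $K$. If $f=0$, then $|K|\le q$. If $f\ge1$, then $|K|\le|N_1|\le q+z$ by line 5. Hence $K$ never has more than $k+z\le m$ points. Any non-final iteration that adds no point lowers $r$ to a distance between two points of $K\cup N_1\cup\dots\cup N_f$. This set only grows and has at most $2m$ points, so there are $O(m^2)$ such iterations. □

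LEMMA 4. *Suppose that line 13 is reached. Then $f\ge2$. With $e=e_f$ and $\delta=|N_f|-|L|$, we have $0\le\delta\le e$ and*

$$\sum_{i<f}g_i\ge D+\delta. \tag{4}$$

*Each transfer is well defined and gives a valid state. The transfer to $i$ changes the surpluses $(e_i,e)$ to $(e_i+g,\,y)$, where $y=\max\{e-\delta-g,0\}$ and $y=0$ means that the layer is discarded.*

PROOF. At line 13, the set $A$ covers $U$ and leaves more than $z$ points uncovered. Hence $f\ge1$. If $|K|\ge q$, then $A=K$ would leave at most $\sum_i(|N_i|-|K|)\le E\le z$ points uncovered, by line 5. Therefore $|K|<q$, and $A=K\cup B'$ has exactly $q$ points, with $B'\ne\varnothing$.

Line 5 gives $\delta=|\Gamma(K)\cap N_f|-|K|\ge0$, and invariant (c) gives $\delta\le e$.

For $W\subseteq L$, define

$$\gamma(W)=(f-1)|W|-|\Gamma(W)\cap Y| .$$

Then $\gamma(L)=\sum_{i<f}g_i$, and $\gamma(K)\le0$ by line 5.

We count the points not covered by $A$. There are none in $U$. In $N_f$, they are the points of $B\setminus B'$, and there are $|L|-q=e-\delta$ of them. Since $|Y|=(f-1)q+E-e$, there are $E-e+\gamma(A)$ of them in $Y$. The total is at least $z+1$, so

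$$\gamma(A)\ge D+\delta>0 .$$

Let $\mu=|B'|/|B|\in(0,1]$. In PROBE, the points of $B'$ receive at least a $\mu$ fraction of the assigned points. Thus

$$|\Gamma(A)\cap Y|\ge(1-\mu)|\Gamma(K)\cap Y|+\mu|\Gamma(L)\cap Y| .$$

We also have $|A|=(1-\mu)|K|+\mu|L|$. It follows that

$$0<\gamma(A)\le(1-\mu)\gamma(K)+\mu\gamma(L)\le\mu\gamma(L).$$

Hence $\gamma(L)\ge\gamma(A)$. This proves (4), which also implies $f\ge2$.

Now consider the transfer to $i$. The set $P$ exists because $|N_i|\ge|N_f|\ge|L|$ and $|N_i\setminus\Gamma(L)|=|N_i|-|L|+g_i$. The set $L$ is $r$-separated, and hence so is $L\cup P$. The set $N_i\setminus P$ is $r$-separated as a subset of $N_i$. The two new sets are disjoint from each other and from the remaining layers. Their sizes are $|N_i|+g$ and $|L|-g=q+e-\delta-g$. Since $g+y\le e$, neither $E$ nor $f$ increases, so the state is valid. □

### 4.3 Bounding the Number of Rounds

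A transfer may lose up to $\delta$ units of surplus, so $E$ does not measure progress. The potential $\Phi$ does.

LEMMA 5. *Every round ends in a valid state and strictly increases $\Phi$.*

PROOF. Line 6 is possible by (1). Lines 6 and 8 produce an $r$-layering with $f\le\lambda$, and they raise $E$ by exactly one. In the list that defines $\Phi$, one zero becomes positive and no entry decreases. Hence $\Phi$ increases.

It remains to show that some transfer increases $\Phi$. We use the notation of Lemma 4 and put

$$\tau=\frac{D+e}{e}>1,\qquad \theta=\frac{\delta}{e}\in[0,1],\qquad \beta_d=\Bigl(1+\frac d\tau\Bigr)^3\quad(d\ge1).$$

*Step 1: a gain that suffices.* In the sorted list, the layers appear in the order $N_f,N_{f-1},\dots,N_1$. The entries of $N_f$ occupy the positions $J=\{D+1,\dots,D+e\}$. Let $w=\sum_{j\in J}j^3$.

Fix $i=f-d$ with $g_i\ge1$. The entries of $N_i$ occupy at least $e$ positions, all larger than $D+de$. Every $j\in J$ is at most $\tau e$, so these positions have total weight at least

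$$\sum_{j\in J}(j+de)^3\ge\beta_d\,w .$$

We arrange the list after the transfer as follows. The positions of $N_i$ receive the value $e_i+g$. The positions in $J$ receive, in order, $e-g-y$ zeros, $y$ copies of $y$, and $g$ copies of $e_i+g$. All other entries stay in place.

The new entries in $J$ are non-decreasing, and their sum is at least $y^2+g(e+g)$. By Chebyshev's sum inequality, they contribute at least $\frac we\bigl(y^2+g(e+g)\bigr)$. The old entries in $J$ contributed $we$. Writing $\Phi'$ for the new potential, we get

$$\frac ew(\Phi'-\Phi)\ge ge\beta_d+y^2+g(e+g)-e^2 .$$

Both cases in the definition of $y$ satisfy $y^2\ge(e-\delta)^2-2(e-\delta)g$. Substituting this gives

$$\frac ew(\Phi'-\Phi)\ge e\bigl(g(\beta_d-1+2\theta)-2\theta e\bigr)+g^2+\delta^2 .$$

Therefore $\Phi'>\Phi$ whenever

$$g\ge h_d:=\frac{2\theta e}{\beta_d-1+2\theta}.$$

We have $0\le h_d<e$ and $g=\min\{g_i,e\}$, and the gains are integers. It thus suffices to find $d\in\{1,\dots,f-1\}$ with $g_{f-d}>h_d$.

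*Step 2: such a gain exists.* Let $\sigma=(D+\delta)/e=\tau-1+\theta$. Then $\sigma\ge\tau-1$. Also $\sigma\ge\theta\tau$, because $(\tau-1)(1-\theta)\ge0$. Hence

$$
\begin{aligned}
\sigma\tau(\tau+1)(\beta_d-1+2\theta)
&\ge\theta\tau^3(\beta_d-1)+\theta(\tau-1)\tau(\tau+1)\\
&=\theta\bigl((\tau+d)^3-\tau\bigr)\\
&\ge\theta(\tau+d-1)(\tau+d)(\tau+d+1).
\end{aligned}
$$

Rearranging, we obtain

$$h_d\le(D+\delta)\,\tau(\tau+1)\left(\frac1{(\tau+d-1)(\tau+d)}-\frac1{(\tau+d)(\tau+d+1)}\right).$$

The right-hand side telescopes, so $\sum_{d=1}^{f-1}h_d<D+\delta$. By (4), some $d$ has $g_{f-d}>h_d$. □

### 4.4 Putting It All Together

THEOREM 2. *For every $k\ge2$, $z\ge0$, and $k+z\le m\le n$, LAYERS runs in $O((z+1)^5m^3n)$ time. It returns a radius $r$ and layers whose union $C$ satisfies $|C|\le m$ and*

$$rob(C)\ge r\ge\frac{OPT}{2}.$$

*Given any set $Z$ of at most $z$ outliers, the online algorithm finds $k$ points of $C\setminus Z$ with diversity at least $r$ in $O(m)$ time. Unless P = NP, no polynomial-time algorithm guarantees a constant ratio larger than $\frac12$.*

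PROOF. By Lemma 5 and induction, every round starts in a valid state and increases the integer $\Phi$. There are thus at most $(z+1)^5$ rounds. By Lemma 3, each round has $O(m^2)$ iterations. An iteration takes $O(mn)$ time, apart from the single call to TRANSFER, for which $O(m^3)$ time is enough. This gives the running time.

The final state is valid and has $E=z+1$. Hence $|C|=qf+z+1\le m$ and $OPT\le2r$. Lemma 1 gives $rob(C)\ge r$ and the online guarantee. The lower bound was shown in Section 2.2. □

The same algorithm gives a guarantee on size when the desired diversity is fixed.

COROLLARY 1. *Let $\ell>0$ satisfy $rob(X)\ge\ell$, and let $m^*$ be the smallest size of a set with $rob\ge\ell$. A set $C$ with $|C|\le m^*$ and $rob(C)\ge\ell/2$ can be found in polynomial time.*

PROOF. Run LAYERS for $m=k+z,k+z+1,\dots$ until it returns $r\ge\ell/2$. By Theorem 2, this happens at the latest when $m=m^*$. □

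REMARK 5. *The two ends of the budget range recover two known optimal ratios. For $m=k+z$, Theorem 2 gives the ratio of GMM. For $m\ge k(z+1)$, we have $f\le z<\lambda$ in every round, so the last set $A$ used in line 15 has at most $q$ points. All but $z$ points of $X$ lie within distance $r$ of this set. By Lemma 1, no $q$ balls of radius less than $r/2$ contain all but $z$ points. This is the ratio 2 for $q$-center with outliers (Chakrabarty, Goyal, and Krishnaswamy 2016; Chakrabarty, Negahbani, and Sarkar 2022).*

## 5 Conclusion & Future Work

We determined the approximability of two-stage Max-Min diversification when nothing is known about the outliers except their number. For every coreset size, half of the best achievable guarantee can be obtained in polynomial time, and this ratio is optimal unless P = NP.

Our results are theoretical. The bound on the number of rounds is large, and it is open whether a running time close to $O(mn)$ is possible. We also do not know how to compute an ordering as in Theorem 1(ii) in polynomial time, since LAYERS handles one triple $(k,z,m)$ at a time. Finally, Lemma 1 does not preserve group quotas, so a fair version of the problem will need a different certificate.
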